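# Unit-job flow-shop scheduling with a conflict graph: linear time on two machines, constant ratio on any fixed number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling unit jobs in a two-machine flow-shop with an arbitrary conflict graph is equivalent to covering the complement graph by few paths. Cai et al. gave a $4/3$-approximation algorithm for this problem. Zhong's analysis of $k$-Opt implies the ratio $11/10+\varepsilon$, in polynomial time whose exponent is exponential in $1/\varepsilon$. For every fixed $\varepsilon>0$, we present a deterministic $(12/11+\varepsilon)$-approximation algorithm that runs in linear time. The same result holds for the travelling salesman problem with distances one and two. We also consider unit jobs on any fixed number $m$ of machines, again with an arbitrary conflict graph. For this problem we present a polynomial-time algorithm whose ratio is bounded by an absolute constant and tends to $2$ as $m$ grows.

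**Keywords:** flow-shop scheduling, conflict graph, path cover, linear-time algorithm, approximation algorithm

## 1 Introduction

In an $m$-machine flow-shop, each of $n$ jobs visits the machines $1,\dots,m$ in this order. Operations are not preempted, jobs may wait between machines, and the goal is to minimize the makespan $C_{\max}$. Johnson's algorithm solves the two-machine case [8].

When jobs compete for additional resources [4], some pairs of them cannot be processed at the same time. These pairs form the *conflict graph* $G=(V,E)$, and its complement $\overline G=(V,\overline E)$ is the *agreement graph*. For unit jobs the problem is denoted by $Fm\mid G=(V,E),p_{ij}=1\mid C_{\max}$. Processing the jobs one at a time gives the ratio $m$.

Tellache and Boudhar [15] showed that the two-machine problem is strongly NP-hard and equivalent to finding a minimum path cover of $\overline G$. The main scheduling theorem of Cai et al. [5] is a $4/3$-approximation algorithm for it, with running time $O(|\overline E|^2\log n)$.

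Better ratios follow from work on the $(1,2)$-TSP. Put agreeing jobs at distance one and conflicting jobs at distance two, and add a city at distance one from every job. The shortest tour then has length equal to the optimal makespan. Papadimitriou and Yannakakis [11] obtained the ratio $7/6$. Berman and Karpinski [3] obtained $8/7$ in $O(n^9)$ time, which Adamaszek, Mnich and Paluch [1] reduced to $O(n^3)$.

Recently Zhong [18] proved that $k$-Opt has ratio $11/10+\varepsilon$ for $k=22\cdot3^{\lceil 8/\varepsilon\rceil}$. Enumerating its moves takes $n^{O(k)}$ time, and no fixed $k$ gives a ratio below $11/10$ [17]. With a constant number of passes over the edges, Alipour and Nowzari [2] obtained the asymptotic ratio $9/7+\varepsilon$.

We develop the theorem of Cai et al. in two directions, the running time and the number of machines. In Section 2 we show that, on two machines and for fixed $\varepsilon$, linear time suffices for the ratio $12/11+\varepsilon$. The hidden constant depends very steeply on $\varepsilon$. In Section 3 we obtain the ratio $2+O(m^{-1/6}\sqrt{\log m})$ in polynomial time for every fixed $m$. We know of no earlier ratio independent of $m$. Section 4 contains concluding remarks.

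## 2 Approximating $F2\mid G=(V,E),p_{ij}=1\mid C_{\max}$ in linear time

We identify a path cover with its edge set, and let $M^*$ be a path cover of $\overline G$ with the most edges. A path cover $M$ yields a schedule of makespan $2n-|M|$ in linear time, and the optimal makespan is $C^*_{\max}=2n-|M^*|\ge n$ (see [15] and [5, Section 2.3]).

Our analysis starts from Zhong's method [18] of performing neutral steps towards an optimum and tracing improvements back through them. It also uses Pósa's rotations [12]. Improvements then arise from an auxiliary graph with more edges than vertices, as in the logarithmic-size local search for set packing [6, 14]. Instead of searching for them one at a time, we assemble many at once from pieces of bounded size. Vertex prices allow us to do this inside a subgraph of bounded degree.

We first fix the terminology. Let $\varepsilon=1/L$ for an integer $L\ge10$. A cycle is *short* if it has at most $L$ edges. A *$b$-matching* is a subgraph of maximum degree at most $b$. The algorithm maintains a $2$-matching $M$ of $\overline G$ without short cycles.

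In Sections 2.1 and 2.2 we are given $M$, a spanning subgraph $B\supseteq M$ of $\overline G$ with maximum degree at most $\Delta$, and a rational *price* $s_v$ for each vertex. Attach two half-edges, called *stubs*, to each vertex. A stub reserves room for an edge outside $B$. The *elements* are the edges of $B$, each of value $1$, and the stubs, where a stub at $v$ has value $s_v$.

A *test* is either the set of elements at a vertex or the edge set of a short cycle of $B$. An integer vector indexed by the elements *passes* a test if its entries there are $0$ or $1$, with at most two ones for a vertex and at least one zero for a cycle. A *configuration* is a vector that passes all tests, and we also view it as a set. Thus $M$ is a configuration. Distances between tests are measured in the graph that joins intersecting tests. This graph has bounded degree.

A *move* is an integer vector $\mu$ indexed by the elements. Its *gain* is its inner product with the values. Its *territory* $T(\mu)$ is the set of tests meeting its support. It is *valid at* $X$ if $X+\mu$ is a configuration. If several moves are valid at a configuration and have disjoint territories, then their sum is valid there.

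The letter $C$ denotes constants depending only on $\varepsilon$ and $\Delta$, and may change from line to line. Let $k$ be a multiple of four that is sufficiently large in terms of $\varepsilon$ and $\Delta$, and put
$$\tau=k^{-2L-2},\qquad \kappa=\tau/k^3,\qquad q=2^{-k/4},\qquad r=\lceil\log\log\log k\rceil .$$
A move is *small* if it is valid at $M$, has gain at least $\tau$, and its territory has size and diameter at most $k^2$. An edge $uv\in\overline E\setminus B$ is *underpriced* if $s_u+s_v<1-\tau$.

### 2.1 The structure in the absence of small moves

Nothing in this subsection is computed by the algorithm. We assume that
$$|M^*|\ge |M|+\frac n{11}+5\varepsilon n,\quad\text{and at most $\varepsilon n$ edges of $M^*$ are underpriced.}\tag{1}$$
We also assume that a set $W$ of at most $n/k$ tests meets the territory of every small move.

**A reference configuration.** For some $\theta\in\{k^{-2},k^{-4},\dots,k^{-2L}\}$, at most $\varepsilon n$ edges $uv\in M^*\setminus B$ satisfy $\theta/k^2\le\min(s_u,s_v)<\theta$. Discard these edges and the underpriced edges from $M^*$, and call the rest $M^\circ$.

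Form a configuration $H$ from $M^\circ\cap B$ by adding stubs for each $uv\in M^\circ\setminus B$, where $s_u\le s_v$.

- If $s_u\ge\theta$, add a stub at $u$ and a stub at $v$, called *twins*.
- Otherwise, add only a stub at $v$, called *whole*. Its value is at least $1-2\theta/k^2$.

The configuration $H$ is acyclic, and each of its stubs has value at least $\theta$.

**Neutral steps.** A vertex $v$ is *deficient* in a configuration $X$ if $\deg_X(v)<\deg_H(v)$, where degrees count stubs. Put
$$\varphi(X)=2|H\setminus X|+\sum_v(\deg_H(v)-\deg_X(v))_+\le 6n .$$
A *step at $v$* is a valid move supported within distance $3L$ of $v$ in $B$. It is *neutral* if it lowers $\varphi$, preserves the number of elements, removes no stub, and adds no stubs other than whole stubs of $H$. A neutral step has gain at least $-C\theta/k^2$.

Start from $M$ and proceed in rounds. While at least $\varepsilon n/2$ vertices have a neutral step, greedily select at least $n/C$ neutral steps with disjoint territories and apply them. There are at most $C$ rounds. Call the applied steps *events*, and let $X$ be the final configuration.

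An event *precedes* each event of a later round whose territory meets its own. For a move $\mu$, let $\mathcal D(\mu)$ be the smallest set of events that is closed under predecessors and contains every event whose territory meets $T(\mu)$. Put
$$\widehat\mu=\mu+\sum_{\nu\in\mathcal D(\mu)}\nu .$$

**Lemma 2.1.** *The territories of the events in $\mathcal D(\mu)$ lie within distance $C$ of $T(\mu)$. Every subset of $\mathcal D(\mu)$ has total gain at least $-C|T(\mu)|\theta/k^2$. If $\mu$ is valid at $X$, then $\widehat\mu$ is valid at $M$.*

*Proof.* There are at most $C$ rounds, the territory of an event has diameter at most $C$, and a test lies in at most one such territory per round. This gives the first two statements.

On a test in $T(\mu)$, the vector $M+\widehat\mu$ agrees with $X+\mu$. For any other test, the events of $\mathcal D(\mu)$ affecting it form an initial segment of all events affecting it. So on this test $M+\widehat\mu$ agrees with one of the configurations passed through in the rounds. ∎

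Call a vertex *bad* if $X$ has a neutral step or a step of gain at least $\theta$ at it, and *good* otherwise. If $\mu$ is a step of the second kind at $v$, then $\widehat\mu$ is small, so the test of $v$ is within distance $C$ of $W$. Hence there are at most $\varepsilon n/2+Cn/k\le\varepsilon n$ bad vertices.

**Lemma 2.2.** *Every good deficient vertex $u$ has $\deg_X(u)=1$ and is an end of a path $u=w_0,w_1,\dots$ of $X$. One can assign to each such $u$ an initial segment of its path with at most $L$ vertices, called its* head, *so that the heads are disjoint and each is of one of two kinds.*

- *A* rich *head spans at least six edges of $H$.*
- *For a* plain *head $w_0,\dots,w_j$, the edges $w_0w_1$, $w_0w_j$, $w_{j-1}w_j$ and $w_{j-2}w_{j-1}$ are distinct edges of $H$. The path continues with an edge $w_jw_{j+1}\notin H$, called the* stem.

*Proof.* Since $\deg_X(u)\le1$, the vertex $u$ is an end of a possibly trivial path. A *variant* is a configuration $X'$ with $\varphi(X')=\varphi(X)$ that is obtained by replacing this path with another on the same vertices, changing only edges among its first $2L$ vertices. Each modification below, combined with the passage from $X$ to $X'$, is a step at $u$.

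Let $w_0$ be one of these $2L$ vertices that is deficient in a variant $X'$, and let $e\in H\setminus X'$ be any element at $w_0$. If $e$ were a stub, adding it would gain at least $\theta$. So $e$ is an edge $w_0v$. If $\deg_{X'}(v)=2$, then one element of $X'$ at $v$ is outside $H$. That element is an edge, because all stubs of $X'$ belong to $H$.

Suppose that $e$ closes no short cycle. Add $e$, and remove an edge outside $H$ at $v$ if $v$ had degree two. This either gains $1$ or is neutral, a contradiction. Therefore $w_0$ begins a path $w_0,w_1,\dots$ with $v=w_j$ and $2\le j<L$. In particular, $\deg_{X'}(w_0)=1$ and $\deg_H(w_0)=2$. We call $e$ a *chord at position $j$*.

If $\deg_{X'}(w_j)=1$, then adding $e$ and removing an edge outside $H$ from the resulting cycle changes $\varphi$ by at most $-2-1+2<0$. If $w_{j-1}w_j\notin H$, then exchanging this edge for $e$ also lowers $\varphi$. Hence
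$$w_{j-1}w_j\in H,\qquad w_jw_{j+1}\in X'\setminus H.\tag{2}$$
Exchanging $w_{j-1}w_j$ for $e$ is called a *rotation*. It reverses the first $j$ vertices of the path. The new end $w_{j-1}$ is deficient, since otherwise $\varphi$ would decrease. So the result is again a variant.

Consider all configurations reached from $X$ by rotations at the end $u$, and let $j$ be the largest position of a chord of that end in any of them. The head of $u$ consists of the first $j+1$ vertices. This set is the same in all these configurations, and it contains every end reached together with its neighbours in $H$.

Suppose that some end reached has two chords, at positions $i$ and $i'$. Then $w_{i-1},w_i,w_0,w_{i'},w_{i'-1}$ is a path of $H$. Both $w_{i-1}$ and $w_{i'-1}$ can be reached as ends, so this path extends in both directions inside the head. As $H$ is acyclic, the head is rich.

Otherwise the path edge at each end reached lies in $H$, and the only rotation is undone by the next one. The head is then plain. Its four listed edges are distinct because $H$ is acyclic.

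Finally, suppose that two heads meet. They belong to the two ends of a path $w_0,\dots,w_f$ with fewer than $2L$ vertices. Measure all positions from $w_0$. Choose rotation sequences at the two ends, of minimum total length, that lead to a chord of the first end at position $j$ and a chord of the second end at position $j'\le j$. By minimality, neither sequence disturbs a chord of the other, so both can be performed.

In the resulting variant, (2) applied at both ends excludes $j=j'$. Add the two chords and remove $w_jw_{j+1}$ and $w_{j'-1}w_{j'}$. We obtain the path
$$w_{j'-1},\dots,w_0,\ w_j,\dots,w_{j'},\ w_f,\dots,w_{j+1},$$
and $\varphi$ decreases. This is a contradiction. ∎

To *open* a plain head, add its chord, remove its stem, and remove its first edge outside $H$, called its *cut edge*. The head becomes a separate path. Two plain heads with the same stem form one *node* and are opened together. Every other plain head is a node by itself. In both cases, opening a node has gain $-1$.

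A node has a *port* at each end of each of its cut edges. It also has a port at the outer end of its stem, unless that vertex lies in a head. So a node has at most four ports, and opening it frees one unit of degree for each port.

We assign elements of $H\setminus X$ to the ports. The ports at a vertex $v$ receive distinct elements at $v$, and at most $(\deg_X(v)-\deg_H(v))_+$ of them may remain unassigned. Such an assignment exists, because the ports at $v$ are ends of distinct edges of $X\setminus H$.

An edge of $M^\circ$ is a *tie* if it is represented at both of its ends by assigned elements. A tie is either *solid*, meaning an edge of $B$, or a pair of twins.

**Lemma 2.3.** *There are an assignment and a subset of its ties with the following properties.*

1. *The number of retained ties exceeds the number of nodes by at least $11\varepsilon n$.*
2. *Open any set of nodes. Add any retained solid ties whose two ports belong to these nodes, and any twin stubs of retained ties at their ports. The resulting move is valid at $X$.*

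*Proof.* Let $h$ and $g$ be the numbers of plain and rich heads, and put $p=\sum_v(\deg_X(v)-\deg_H(v))_+$.

A whole stub missing from $X$ can be added, after removing an edge outside $H$ if necessary. Its vertex is therefore bad, and at most $2\varepsilon n$ whole stubs are missing. Since $X$ has $|M|$ elements,
$$\sum_v(\deg_H(v)-\deg_X(v))\ge2(|M^\circ|-|M|)-2\varepsilon n .$$
The left side is at most $h+g+2\varepsilon n-p$. By (1),
$$h+g-p\ge\frac{2n}{11}+2\varepsilon n.\tag{3}$$

We need four more counts:

- $\sigma$ is the number of paths with two plain heads and a common stem;
- $\sigma'$ is the number of paths with two plain heads and distinct stems;
- $g'$ is the number of plain heads whose stem ends in a rich head;
- $h'$ is the number of plain heads whose path has more than three edges of $H$.

We have $g'\le g$ and $2\sigma+2\sigma'+g'\le h$.

Open all nodes and add all solid ties. The result is a $2$-matching. Choose the assignment that minimizes the number of its cycles containing a tie. Such a cycle consists of ties, opened heads, and middle segments of the paths counted by $\sigma'$. We claim that it contains a middle segment or a head counted by $h'$.

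Suppose not. An opened head with five vertices lies in $H$, and $H$ is acyclic. So the cycle contains a head $w_0,\dots,w_j$ with $j>4$. Its cut edge is $w_1w_2$, and both edges of $X$ at $w_2$ are outside $H$.

If $\deg_H(w_2)=2$, give the port at $w_2$ the other element of $H$. Otherwise leave this port unassigned, which is permitted. The old tie disappears. The former cycle now ends at the other port of that tie, where no tie is attached, so no new cycle arises. This contradicts minimality and proves the claim.

Discard one tie from each of these at most $h'+\sigma'$ cycles. In property 2 the degree bounds hold by construction. Any new cycle would consist of retained ties and of paths with ports at both ends. It would thus be one of the cycles just broken. This proves property 2.

Let $t$ be the number of ties before discarding. There are $3h-2\sigma-g'$ ports, and their assigned elements represent at least $3h-2\sigma-g'-p-t$ edges of $M^*$. Lemma 2.2 and the definition of $h'$ supply $4h+h'+6g$ further edges of $M^*$. None of these is assigned to a port: rich heads contain no ports, chords of plain heads have no port at either end, and the remaining ones lie in $X$. Hence
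$$n\ge7h+h'+6g-2\sigma-g'-p-t .$$
There are $h-\sigma$ nodes. The excess in property 1 is therefore at least
$$t-h'-\sigma'-h+\sigma\ \ge\ 6h+6g-\sigma-\sigma'-g'-p-n\ \ge\ \tfrac{11}2(h+g-p)-n .$$
By (3), this is at least $11\varepsilon n$. ∎

**Lemma 2.4.** *There is a graph $Q$ with at least $5\varepsilon n$ edges, degrees between $3$ and $16L$, and girth greater than $3k$. Its vertices and edges carry moves with pairwise disjoint supports, and the following hold.*

1. *A vertex move has gain at least $-1$, and an edge move has gain $1$. For every subgraph $J$, the sum $\mu(J)$ of its moves is valid at $X$.*
2. *The vertices have distinct tests as* centres. *The territories of the moves of a vertex and of its incident edges lie within distance $C$ of its centre.*

*Proof.* The centre of a node is the test of one of its deficient vertices. Regard the retained solid ties as the edges of a multigraph on the nodes.

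For a set $S$ of nodes, consider the move that opens $S$ and adds everything permitted by Lemma 2.3. Let $f(S)$ be its gain when stub values are capped at $1$. For the set of all nodes, $f\ge11\varepsilon n-\tau n$.

Delete the nodes whose centre is within a sufficiently large constant distance of $W$. This removes at most $Cn/k$ nodes and leaves $f\ge9\varepsilon n$. Every connected set $S$ of at most $24Lk$ remaining nodes now satisfies
$$f(S)<\varepsilon,\tag{4}$$
since otherwise Lemma 2.1 would give a small move avoiding $W$.

Partition each component with at least $L$ nodes into connected *pieces* with between $L$ and $4L$ nodes. To do this, root a spanning tree at a leaf and repeatedly remove a minimal rooted subtree with at least $L$ nodes. Join the final remainder to an adjacent piece.

There are at most $\varepsilon n$ pieces. Applying (4) to the pieces and to the smaller components shows that at least $8\varepsilon n$ solid ties join distinct pieces.

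Contract the pieces. Each has $f\ge-1$, because it is connected. Two intersecting cycles of length at most $3k$ would give a connected set with $f\ge1$, contrary to (4). So deleting at most $\varepsilon n$ edges destroys all such cycles. Repeatedly deleting vertices of degree at most two then removes at most $2\varepsilon n$ further edges.

Let $Q$ be what remains. A vertex carries the move of its piece and takes the centre of one of its nodes. An edge carries the addition of its tie. ∎

### 2.2 Sampling an improvement in a subgraph of bounded degree

In this subsection $O(\cdot)$ hides constants that depend on $\varepsilon$, $\Delta$ and $k$, but not on the prices. A random vector is *local* if it is given as a function of independent variables with $O(1)$ values each, such that each entry depends on $O(1)$ variables and each variable affects $O(1)$ entries.

A *seed* $a$ consists of a test $c_a$ and a move $\mu_a$. The move must be valid at $M$, have gain at least $-2$, and have its territory within distance $r^2$ of $c_a$. Since $C^{r^2}=o(\log k)$, there are at most $kn$ seeds, and each test lies in the territories of at most $k$ of them. For a test $t$ at distance $d$ from $c_a$, put
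$$\omega_a(t)=2^{-\lfloor\max(r,\sqrt d)/2\rfloor},$$
and extend $\omega_a$ additively to sets of tests.

A *link* $\ell$ consists of two seeds $a\ne a'$ with disjoint territories and a move $\mu_\ell$, whose territory we denote by $T(\ell)$. We require that:

- $\mu_a+\mu_{a'}+\mu_\ell$ is valid at $M$, and $\mu_\ell$ has gain at least $1/2$;
- $T(\ell)\cup\{c_a,c_{a'}\}$ has size and diameter at most $k^2$;
- $\omega_a(T(\ell))\le1/10$ and $\omega_{a'}(T(\ell))\le1/10$.

All small moves, seeds and links can be listed in $O(n)$ time. Consider the following linear program, with variables $x_a,z_\ell\in[0,1]$. The constraints range over all seeds $a\ne a'$ and tests $t$ for which the sum is nonempty.
$$\text{maximize}\quad\frac14\sum_\ell z_\ell-2\sum_a x_a$$
subject to
$$\sum_{\ell\ni a}z_\ell\le100x_a,\qquad \sum_{\ell\ni a,\ t\in T(\ell)}z_\ell\le\omega_a(t)x_a,\tag{5}$$
$$\sum_{\ell:\ t\in T(\ell)}z_\ell\le k^2,\qquad \sum_{\ell\ni a,a'}z_\ell\le2^{-k/2}.\tag{6}$$

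**Lemma 2.5.** *Under the assumptions of Section 2.1, the program has value at least $2\varepsilon^2n$.*

*Proof.* For a vertex $b$ of $Q$, let $J_b$ be the ball of radius $r$ around $b$. It is a tree with at most $C^r\le k$ vertices. By Lemma 2.1, the move $\widehat{\mu(J_b)}$ and the centre of $b$ form a seed, which we also call $b$. Put $x_b=\deg_Q(b)/(16L)$.

For a path $b_0,\dots,b_k$ of $Q$, let $\mu$ be the sum of the moves of its vertices and edges outside $J_{b_0}\cup J_{b_k}$. It involves one more edge than vertices, so its gain is at least $1$. Let $\mu_\ell$ be $\mu$ plus the events in
$$\mathcal D(\mu)\setminus\big(\mathcal D(\mu(J_{b_0}))\cup\mathcal D(\mu(J_{b_k}))\big).$$
By Lemma 2.1, $\mu_\ell$ has gain at least $1/2$. Its territory lies *near* $b_r,\dots,b_{k-r}$, meaning within distance $C$ of their centres.

If the centres of $b_0$ and $b_k$ are more than $2r^2$ apart, the two seeds have disjoint territories and no common event. In that case
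$$\mu_{b_0}+\mu_{b_k}+\mu_\ell=\widehat{\mu(J)},$$
where $J$ is the union of the path and the two balls. This move is valid at $M$.

Give the path the weight
$$\frac{100}{16L}\prod_{i=1}^{k-1}\frac1{\deg_Q(b_i)-1}.$$
The paths starting at $b$ have total weight $100x_b$. After normalization, they are distributed as a non-backtracking random walk from $b$. By the girth and the minimum degree, this walk is at a prescribed vertex after $i\le k$ steps with probability at most $2^{-i}$. Hence a prescribed test is near $b_i$ with probability at most $C2^{-i}$.

The two end centres are thus within distance $2r^2$ with probability at most $C^{r^2}2^{-k}$. Also, at most $C^{\sqrt i}$ tests are within distance $\sqrt i$ of $c_b$, so
$$\mathbb E\,\omega_b(T(\ell))\le C\sum_{i\ge r}\Big(C^{\sqrt i}2^{-i}+2^{-i^{1/4}/2}\Big).$$
Both bounds tend to zero as $k$ grows. By Markov's inequality and the symmetry between the two ends, paths of at least half the total weight define links. Give these links the weights of their paths, and set all other variables to zero.

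The first constraint in (5) and the second in (6) follow from the description of the weights.

If a test $t$ at distance $d$ from $c_b$ is near $b_i$ with $i\ge r$, then $d\le C(i+1)\le i^2$. Therefore
$$\Pr[t\in T(\ell)]\le C2^{-\max(r,\sqrt d)}\le\omega_b(t)/100,$$
which gives the second constraint in (5).

The oriented paths with a prescribed vertex in a prescribed position have total weight at most $100$. So the first sum in (6) is at most $Ck\le k^2$.

The links have total weight at least $25\sum_b x_b$. The objective is consequently at least $4\sum_bx_b\ge40\varepsilon n/(16L)\ge2\varepsilon^2n$. ∎

> **Algorithm A** $(B,M,s)$
>
> **Step 1.** Find a maximal family of small moves with disjoint territories. If it has at least $n/k^3$ members, return the random move that includes each independently with probability $q$.
>
> **Step 2.** Solve the linear program within an additive $\varepsilon^2n$. Report failure if the value found is below $\varepsilon^2n$. Otherwise discard the seeds with $x_a<k^{-3}$ and their links.
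>
> **Step 3.** Return a description of the following random move. Draw each seed independently with probability $qx_a$. Draw each link between drawn seeds $a,a'$ independently with probability $z_\ell/(qx_ax_{a'})$. Keep a drawn seed if its territory meets that of no other drawn seed. Keep a drawn link if both its seeds are kept and its territory meets that of no other drawn link or seed. Sum the moves kept.

**Theorem 2.6.** *Algorithm A uses $O(n)$ arithmetic operations and does not fail if (1) holds. Whenever it does not fail, it returns a local random move $\xi$ that is always valid at $M$, has expected gain at least $q\kappa n$, and satisfies $\Pr[t\in T(\xi)]\le2k^2q$ for every test $t$.*

*Proof.* The claims are immediate if Step 1 returns. Otherwise the union of the territories in the family can serve as $W$. Under (1), Lemma 2.5 then excludes failure.

For Step 2, observe that a violated constraint can be repaired by lowering its $z$-variables by the amount of the violation. This harms no other constraint. It therefore suffices to maximize the objective minus the total violation over the unit box.

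This concave function has $O(n)$ variables. Its supergradients have entries $O(1)$ and can be computed in $O(n)$ time. Projected gradient ascent has additive error $O(n/\sqrt I)$ after $I$ iterations [19], so $O(1)$ iterations suffice. By (5), discarding seeds loses at most $25n/k^2$. The remaining value is at least $\kappa n$.

In Step 3, the probability used for a link is at most $k^62^{-k/4}\le1$. A test in the territory of a kept link is affected only by that link and its two seeds. Any other test is affected by at most one kept seed. Hence $\xi$ is valid, and it is local by construction. A link is drawn with overall probability $qz_\ell$, so $\Pr[t\in T(\xi)]\le q(k+k^2)$.

Condition on a link $\ell$ with seeds $a,a'$ being drawn. The expected number of drawn objects that prevent it from being kept is at most the sum of:

- $3k^3q$, for other seeds;
- $k^4q$, for links sharing no seed with $\ell$, by (6);
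- $\omega_a(T(\ell))+\omega_{a'}(T(\ell))\le1/5$, for links sharing one seed, by (5);
- $k^62^{-k/4}$, for links sharing both seeds, by (6).

So $\ell$ is kept with conditional probability at least $1/2$. The expected gain is at least $q\big(\frac14\sum z_\ell-2\sum x_a\big)\ge q\kappa n$. ∎

### 2.3 The algorithm for an arbitrary conflict graph

It remains to choose $B$ and the prices, and to turn stubs into edges. We update the prices by gradient steps, as in [19], until the expected number of stubs at each vertex nearly balances a supply of edges outside $B$. Put
$$\eta=\frac{\kappa}{16k^4},\qquad R=\Big\lceil\frac3{\kappa\eta}\Big\rceil .$$
For fixed $\varepsilon$, the number $R$ is polynomial in $k$, whereas $q$ is exponentially small. Let $D$ be sufficiently large in terms of $\varepsilon$, $\Delta$ and $k$.

> **Algorithm B** $(B,M)$
>
> Set $y=0\in\mathbb Q^V$. For $i=1,\dots,R$, perform Steps 1–3.
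>
> **Step 1.** Put $s_v=1/2-y_v$. Greedily find a maximal $D$-matching $N_i$ among the underpriced edges.
>
> **Step 2.** If $|N_i|\ge\varepsilon Dn/8$, call $i$ a *supply round* and put $\delta_i(v)=-\deg_{N_i}(v)/D$. Otherwise run Algorithm A. If it fails, report failure and return $N_i$. If it returns $\xi_i$, call $i$ a *demand round*, and let $q\delta_i(v)$ be the expected number of stubs of $\xi_i$ at $v$.
>
> **Step 3.** Replace $y$ by $y+\eta\delta_i$.
>
> After $R$ rounds, enlarge $M$ by Lemma 2.7.

**Lemma 2.7.** *If Algorithm B completes $R$ rounds, then a $2$-matching of $\overline G$ without short cycles and with at least $|M|+qn/4$ edges can be found deterministically in $O_{\varepsilon,\Delta}(n)$ further time.*

*Proof.* **Balance.** In a demand round, let $q\gamma_i$ be the expected gain of $\xi_i$ when every stub has value $1/2$. In a supply round, let $\gamma_i=0$. Write $y_i$ for $y$ at the start of round $i$. Every round satisfies
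$$\gamma_i-y_i\cdot\delta_i\ge\kappa n,\qquad\|\delta_i\|_2^2\le16k^4n .$$
For a demand round this is Theorem 2.6. In a supply round, every $uv\in N_i$ has $y_i(u)+y_i(v)>\tau$, so $-y_i\cdot\delta_i\ge\tau\varepsilon n/8\ge\kappa n$.

Put $\delta=\sum_i\delta_i$. Then $\sum_i y_i\cdot\delta_i=\frac\eta2\big(\|\delta\|_2^2-\sum_i\|\delta_i\|_2^2\big)$. Using $\frac\eta2x^2\ge|x|-\frac1{2\eta}$, we get
$$\sum_i\gamma_i\ \ge\ \frac{R\kappa n}2+\frac\eta2\|\delta\|_2^2\ \ge\ n+\|\delta\|_1.\tag{7}$$

**Superposition.** Sample the moves $\xi_i$ independently and form $M+\sum_i\xi_i$. Set to zero all entries in each test that lies in two or more of their territories. The result $Y$ is a local random configuration. The expected $\ell_1$-norm of the correction is at most $CR^3k^4q^2n\le qn/100$.

Let $e(Y)$ be the number of edges of $Y$, and let $q\pi_v$ be its expected number of stubs at $v$. Give each edge the weight $1/D$ for every supply round $i$ in which it belongs to $N_i$. Let $d_v$ be the total weight at $v$. Then $\|\pi-d\|_1\le\|\delta\|_1+n/100$.

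Lower the weights until the total at each $v$ is at most $\pi_v$. Then remove all weight at vertices with $\pi_v<1/10$. The resulting weights $f_{uv}\le R/D$ have total
$$F\ge\frac12\sum_v\pi_v-\|\pi-d\|_1-\frac n{10}.$$
Together with (7), this gives
$$\mathbb E\,e(Y)+qF\ge|M|+\tfrac45qn.\tag{8}$$

**Joining stubs.** We avoid short cycles by random layers, a device used for matchings in [10]. Two stubs of $Y$ are *mates* if they lie at the two ends of a path of $Y$ with fewer than $L$ edges, possibly a single vertex.

Give each stub an independent uniform label from $\mathbb Z_{L+1}\times\{\mathrm{in},\mathrm{out}\}$, a set of size $c=2(L+1)$. For each pair of mates, relabel the later stub, in a fixed order, with the layer of the earlier one and the opposite direction. Conditional on $Y$, each label is still uniform. The labels $(j,\mathrm{out})$ and $(j+1,\mathrm{in})$ are *partners*, and $\bar\lambda$ denotes the partner of $\lambda$.

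Join a stub of $Y$ at $u$ to one at $v$ if their labels are partners and $f_{uv}>0$. This defines a bipartite graph. Any matching in it adds edges of $\overline E\setminus B$ to the edges of $Y$ while respecting the degree bounds.

A short cycle through a new edge would alternate between new edges and paths joining mates. Each new edge advances the layer by one, so at least $L+1$ of them would be needed. Thus no short cycle arises. For the same reason, no edge is added twice.

Give each joined pair of stubs at $u$ and $v$ the weight $cf_{uv}/(q\pi_u\pi_v)$. Let $U_{v,\lambda}\le2$ count the stubs of $Y$ at $v$ with label $\lambda$. The total weight at a stub at $u$ with label $\lambda$ is
$$\Lambda_{u,\lambda}=\sum_{v:\,f_{uv}>0}\frac{cf_{uv}}{q\pi_u\pi_v}\,U_{v,\bar\lambda}.$$
Since $\mathbb E\,U_{v,\lambda}=q\pi_v/c$, we have
$$\mathbb E\Lambda_{u,\lambda}\le1,\qquad \frac12\sum_{u,\lambda}\mathbb E\,U_{u,\lambda}\;\mathbb E\Lambda_{u,\lambda}=qF .$$

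The vector $U$ is local. So for a constant $K$ independent of $D$, each term of $\Lambda_{u,\lambda}$ lies in $[0,K/D]$ and is independent of all but $K$ terms. Hence $\operatorname{Var}\Lambda_{u,\lambda}\le K^2/D$.

Removing the excess weight at each stub leaves a fractional matching of value at least
$$\Psi=\sum_{u,\lambda}U_{u,\lambda}\Big(\tfrac12\Lambda_{u,\lambda}-(\Lambda_{u,\lambda}-1)_+\Big).$$
The graph is bipartite, so it has a matching with at least $\Psi$ edges. Moreover,
$$\mathbb E\Psi\ge qF-3\sum_{u,\lambda}\mathbb E|\Lambda_{u,\lambda}-\mathbb E\Lambda_{u,\lambda}|\ge qF-\frac{3cKn}{\sqrt D}.$$
For $D$ sufficiently large, (8) yields $\mathbb E[e(Y)+\Psi]\ge|M|+qn/2$.

**Derandomization.** The quantity $e(Y)+\Psi$ is a sum of $O(n)$ terms. Each term depends on boundedly many independent variables, and each variable affects boundedly many terms. The method of conditional expectations therefore finds, in linear time, an outcome that attains the mean.

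Finally, $\lceil4/q\rceil$ linear-time phases of the Hopcroft–Karp algorithm [7] find a matching of stubs within $qn/4$ of the maximum size. ∎

**Theorem 2.8.** *For every fixed $\varepsilon>0$, the problem $F2\mid G=(V,E),p_{ij}=1\mid C_{\max}$ admits a deterministic $(12/11+\varepsilon)$-approximation algorithm with running time $O_\varepsilon(n+|\overline E|)$.*

*Proof.* Start with $M=\emptyset$. To improve $M$, set $B=M$ and $\Delta=2$, and run Algorithm B. After a success, start again from the enlarged $M$. After a failure, add the returned $N_i$ to $B$, increase $\Delta$ by $D$, choose $k$ and $D$ for the new $\Delta$, and run Algorithm B again. Stop after $2L+1$ consecutive failures.

Suppose that the final $M$ satisfies $|M^*|\ge|M|+n/11+5\varepsilon n$. By Theorem 2.6, more than $\varepsilon n$ edges of $M^*$ were underpriced at each of the last $2L+1$ failures.

Fewer than $\varepsilon n/4$ vertices have degree $D$ in the returned $N_i$, and they meet fewer than $\varepsilon n/2$ edges of $M^*$. By maximality, all other underpriced edges of $M^*$ belong to $N_i$. So each failure added more than $\varepsilon n/2$ new edges of $M^*$ to $B$. This is impossible, because $(2L+1)\varepsilon n/2>n$.

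Now delete one edge from each cycle of $M$, which loses at most $\varepsilon n$ edges. The resulting path cover gives a schedule of makespan at most
$$C^*_{\max}+\frac n{11}+6\varepsilon n\le\Big(\frac{12}{11}+6\varepsilon\Big)C^*_{\max}.$$
Rescaling $\varepsilon$ gives the stated ratio.

Only $2L+1$ values of $\Delta$ occur, so all parameters are bounded in terms of $\varepsilon$. Each success adds $\Omega_\varepsilon(n)$ edges. There are therefore $O_\varepsilon(1)$ rounds in total, each consisting of one scan of $\overline E$ and $O_\varepsilon(n)$ further operations. All prices, weights and probabilities are rationals whose size is bounded in terms of $\varepsilon$. ∎

**Remark 2.9.** In the $(1,2)$-TSP, let $\overline E$ be the set of pairs at distance one. A path cover $M$ extends to a tour of length at most $2n-|M|$, and every tour has length at least $\max(n,\,2n-|M^*|-1)$. Solving instances with $n<1/\varepsilon$ exactly, we obtain the ratio $12/11+\varepsilon$ in time $O_\varepsilon(n+|\overline E|)$. The algorithm makes $O_\varepsilon(1)$ passes over $\overline E$ and stores $O_\varepsilon(n)$ words.

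## 3 Approximating $Fm\mid G=(V,E),p_{ij}=1\mid C_{\max}$

Fix $m\ge2$. The notation of this section is independent of that of Section 2. Let $\mathcal K$ be the family of cliques of $\overline G$ with at most $m$ vertices, and put
$$\chi=\min\Big\{\sum_{K\in\mathcal K}x_K:\ x\ge0,\ \sum_{K\ni j}x_K\ge1\ \text{ for all } j\in V\Big\}.$$
Summing the constraints gives $\chi\ge n/m$. In an optimal schedule, let $mx_K$ be the time during which exactly the jobs of $K$ are processed. This is a feasible solution, so $C^*_{\max}\ge m\chi$.

Rounding $x$ to a cover by cliques in the usual way loses a logarithmic factor. We instead cover each job many times, by rounding with alteration [13], and let it advance a few machines in each of its cliques. Random offsets, in the spirit of the random delays of [9], spread the jobs of a clique over the machines. Put
$$\ell=\lceil m^{2/3}\rceil,\qquad b=\lceil2m/\ell\rceil,\qquad\lambda=\big\lceil b+2\sqrt{b\ln m}+4\ln m\big\rceil .$$

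> **Algorithm C**
>
> **Step 1.** Compute an optimal $x$. List each clique $K$ either $\lfloor\lambda x_K\rfloor$ or $\lceil\lambda x_K\rceil$ times, independently and with mean $\lambda x_K$. Add singleton cliques and remove surplus occurrences until each job occurs exactly $b$ times.
>
> **Step 2.** Give each job $j$ an independent uniform offset $o_j\in\{0,\dots,m-1\}$. Extend its route to the machines $1-o_j,\dots,b\ell-o_j$, where those outside $1,\dots,m$ are fictitious. Cut the route into $b$ consecutive parts of length $\ell$.
>
> **Step 3.** Process the listed cliques one after another. In a clique $K$, each job $j$ performs its next part, beginning at some machine $a_j$. Take the jobs in non-increasing order of $a_j$, and choose the least integer $d_j\ge0$ for which $a_j-d_j$ is not yet used. Process $j$ on machine $a_j+t$ in slot $d_j+t$ of this block, for $0\le t<\ell$.

**Theorem 3.1.** *For every fixed $m\ge2$, the problem $Fm\mid G=(V,E),p_{ij}=1\mid C_{\max}$ admits a deterministic polynomial-time algorithm with ratio at most*
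$$\frac{(\lambda+1)\big(\ell+\sqrt{2m\ln m}+2\big)}{m}=2+O\big(m^{-1/6}\sqrt{\log m}\big).$$
*In particular, the ratio is bounded by an absolute constant.*

*Proof.* Each extended route contains all the real machines in order, and the jobs of a block agree pairwise. Within a block, the machine index minus the slot index equals $a_j-d_j$ for job $j$. These numbers are distinct, so no machine receives two jobs at once. The schedule is therefore feasible.

Before the alteration in Step 1, the number of occurrences of a job is a sum of independent $0/1$ variables with mean at least $\lambda$. By Chernoff's bound, it is below $b$ with probability at most
$$\exp\big(-(\lambda-b)^2/(2\lambda)\big)\le m^{-2}.$$
Since $b\le m$, the expected length of the list is at most $\lambda\chi+bn/m^2\le(\lambda+1)\chi$.

Fix the list and a clique $K$ in it. Number its jobs so that $a_1\ge a_2\ge\cdots$. The greedy choice gives $a_j-d_j=a_i-(j-i)$ for some $i\le j$. Hence $d_j\le N(I)-|I|$ for the integer interval $I=[a_j,a_i]$, where $N(I)$ counts the jobs of $K$ whose part begins in $I$.

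Before sorting, the starting machines are independent, and each takes any given value with probability at most $1/m$. Thus $\mathbb E\,N(I)\le|I|$ for every fixed $I$. Hoeffding's inequality gives
$$\Pr\big[N(I)-|I|>\sqrt{2m\ln m}\,\big]\le m^{-4}.$$

All starting machines lie in $[2-m,2m]$, and only intervals of length at most $m$ matter. There are at most $3m^2$ such intervals. As $d_j<m$ always holds, the expected length of the block is at most $\ell+\sqrt{2m\ln m}+2$. Combining this with $C^*_{\max}\ge m\chi$ proves the ratio in expectation.

The linear program has $O(n^m)$ variables. Both random steps can be derandomized by conditional expectations. In Step 1, the probability that a job occurs fewer than $b$ times is computed by dynamic programming. In Step 2, the length of each block depends on at most $m$ offsets. ∎

If $\overline G$ is a clique on $m$ jobs, then $m\chi=m$ and $C^*_{\max}=2m-1$. So no analysis against the lower bound $m\chi$ can give a ratio below $2-1/m$.

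## 4 Concluding remarks

We studied flow-shop scheduling of unit jobs with an arbitrary conflict graph. On two machines, we obtained the ratio $12/11+\varepsilon$ in deterministic linear time for every fixed $\varepsilon$. On any fixed number of machines, we obtained in polynomial time a ratio that is bounded by an absolute constant and tends to $2$. We do not claim that either ratio is optimal.

The constant in the running time of Theorem 2.8 is far too large for practical use, and it would be valuable to make it polynomial in $1/\varepsilon$. For many machines, we leave open whether a stronger lower bound leads to a limiting ratio below $2$.

## References

1. A. Adamaszek, M. Mnich and K. Paluch. New approximation algorithms for (1,2)-TSP. ICALP 2018.
2. S. Alipour and A. Nowzari. Sublinear-time and semi-streaming algorithms for path cover and TSP. arXiv:2610.18701, 2026.
3. P. Berman and M. Karpinski. 8/7-approximation algorithm for (1,2)-TSP. SODA 2006.
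4. J. Błażewicz, J. K. Lenstra and A. H. G. Rinnooy Kan. Scheduling subject to resource constraints: classification and complexity. *Discrete Applied Mathematics* 5, 1983.
5. Y. Cai, G. Chen, Y. Chen, R. Goebel, G. Lin, L. Liu and A. Zhang. Approximation algorithms for two-machine flow-shop scheduling with a conflict graph. arXiv:1803.02862, 2018.
6. M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. FOCS 2013.
7. J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing* 2, 1973.
8. S. M. Johnson. Optimal two- and three-stage production schedules with setup times included. *Naval Research Logistics Quarterly* 1, 1954.
9. F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
10. A. McGregor. Finding graph matchings in data streams. APPROX–RANDOM 2005.
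11. C. H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Mathematics of Operations Research* 18, 1993.
12. L. Pósa. Hamiltonian circuits in random graphs. *Discrete Mathematics* 14, 1976.
13. A. Srinivasan. New approaches to covering and packing problems. SODA 2001.
14. M. Sviridenko and J. Ward. Large neighborhood local search for the maximum set packing problem. ICALP 2013.
15. N. E. H. Tellache and M. Boudhar. Flow shop scheduling problem with conflict graphs. *Annals of Operations Research* 261, 2018.

&nbsp;

17. X. Zhong. On the approximation ratio of the $k$-Opt and Lin–Kernighan algorithm. arXiv:1909.12755.
18. X. Zhong. Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of $k$-Opt. arXiv:2612.22863, 2026.
19. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
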